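# Benign Overfitting in Two-Layer ReLU Networks: A Sharp Threshold for Label Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Benign overfitting was discovered in neural networks, but it is best understood for linear classifiers. One obstacle is that training a ReLU network may end at any of many Karush–Kuhn–Tucker (KKT) points of a non-convex margin problem. We study all of these points at once, for two-layer ReLU networks with both layers trained on a mixture with flipped labels. We find an explicit critical noise level, which decreases from $1/3$ for weak signals to $1/5$ for strong signals. Below it, every KKT point overfits benignly under sufficient over-parametrization. For bounded width and isotropic sub-Gaussian data it suffices that $p\gg n$ and $n\|\mu\|^4\gg p$, and the test error bound has the same form as for the linear maximum margin classifier. Arbitrary widths and heavy tails are covered at a polynomial cost. Above the critical level, there are local margin maximizers that attract gradient flow and predict no better than a coin. The threshold depends on the geometry of the cluster means: for orthogonal means, every KKT point overfits benignly at every noise level below $1/2$.

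**Keywords:** benign overfitting, implicit bias, KKT points, label noise, ReLU networks.

## 1. Introduction

A neural network can fit a training set with many wrong labels exactly and still classify new data accurately (Zhang et al., 2017). This behavior is called benign overfitting. Most of its theory concerns linear models, where the trained predictor is the unique solution of a convex problem (Bartlett et al., 2020; Chatterji and Long, 2021; Tsigler et al., 2025).

For ReLU networks, gradient flow is only guaranteed to approach some KKT point of a margin problem (Lyu and Li, 2020). This point need not even be a local optimum (Vardi et al., 2022). We ask when this guarantee is enough to make overfitting benign.

**Benign overfitting in mixture models: existing results.** The standard model has $n$ observations $x=y\mu+z\in\mathbb R^p$, with the label $y\in\{\pm1\}$ flipped with probability $\eta$. For isotropic $z$, the signal is called weak if $n\|\mu\|^2\lesssim p$ and strong otherwise. Hashimoto, Volgushev and Zwiernik (2025), cited below as HVZ, proved that the linear maximum margin classifier overfits benignly in both regimes, under mild moment conditions.

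Much less is known for networks. Frei et al. (2022) and Xu and Gu (2023) train the first layer on nearly orthogonal inputs, which requires a weak signal. Frei et al. (2023a) analyze KKT points of leaky ReLU networks in the same regime, by showing that their decision boundary is linear. Karhadkar et al. (2024) reach $p\gtrsim n$ and strong signals for leaky ReLU networks with the hinge loss. In these last two works the admissible noise level vanishes as the activation approaches the ReLU. Hashimoto (2025) covers both signal regimes for leaky ReLU networks, without label noise.

For the ReLU itself, KKT points have been studied on clusters with clean labels (Frei et al., 2023b), and for a constant target with small label noise (Kornowski et al., 2023). George et al. (2023) and Kou et al. (2023) follow the training dynamics, for the hinge loss and for a convolutional model respectively.

*Table 1. Existing studies, for isotropic sub-Gaussian mixtures.*

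| Study | Classifier | Dimension | Signal | Label noise |
|---|---|---|---|---|
| HVZ | linear | $p\gtrsim n^2$ | weak, strong | $\eta<1/2$ |
| Frei et al. (2022); Xu and Gu (2023) | smoothed leaky ReLU; ReLU | $p\gtrsim n^2\log n$ | weak | constant fraction |
| Frei et al. (2023a) | leaky ReLU | $p\gtrsim n^2\log n$ | weak | vanishes with the leak |
| Karhadkar et al. (2024) | leaky ReLU | $p\gtrsim n$ | strong | vanishes with the leak |
| Hashimoto (2025) | leaky ReLU | $p\gtrsim n^2$ | weak, strong | none |
| This paper | ReLU, all KKT points | $p\gg n$ (bounded width), $p\gg n^3$ (any width) | weak, strong | sharp threshold |

**Overview of the main contributions.** In the isotropic case, let $t=n\|\mu\|^2/(2p)$. Define
$$
\gamma_C=\frac{(1-\eta)t}{1+(1-\eta)t},\qquad \gamma_N=\frac{\eta t}{1+\eta t},\qquad \Psi(\eta,t)=1-3\eta-\eta(\gamma_C+\gamma_N). \tag{1}
$$
The function $\Psi$ decreases in $\eta$ on $(0,1/2)$ and has one root $\eta_c(t)$. This root decreases from $1/3$ to $1/5$ as $t$ goes from $0$ to $\infty$.

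1. For $\eta<\eta_c(t)$, every KKT point satisfies a test error bound of the form that HVZ obtained for linear classifiers. There is no upper bound on the signal.
2. For $\eta>\eta_c(t)$, there are local margin maximizers of bounded width with test error tending to $1/2$. Gradient flow fails in the same way from an open set of initial values.
3. For orthogonal cluster means there is no such threshold, and we determine the output of every KKT point at the means.

Section 2 describes the models. Section 3 states the results and outlines the main proof. Section 4 explains where the formula for $\Psi$ comes from, and Section 5 lists open questions. Complete proofs are in the Supplement.

## 2. Setting and Notations

We use the two models of HVZ, with slightly weaker conditions on the scale variable $g$.

**(M)** We observe $n$ i.i.d. copies $(x_i,\tilde y_i)$ of $(x,\tilde y)$. Here $x=y\mu+z$, where $y$ is a uniform random sign, $z\in\mathbb R^p$ is independent of $y$, and $\mu\ne0$ is deterministic. Independently of $(y,z)$, we set $\tilde y=-y$ with probability $\eta\in(0,1/2)$, and $\tilde y=y$ otherwise.

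**(EM)** Model (M) holds with $z=gW\xi$ and $\Sigma=WW^\top\neq0$. The variable $g>0$ has a fixed law with $\mathbb Eg^2=1$ and $\mathbb Eg^{-2}<\infty$. The vector $\xi$ is independent of $g$. Its entries are independent, centered and of unit variance, with uniformly bounded $q$-th moments for some $q\in(2,4]$. In the *sub-Gaussian case* they have uniformly bounded sub-Gaussian norms.

The network has width $m$ and parameter $\theta=(a_j,w_j)_{j\le m}$:
$$
f_\theta(x)=\sum_{j=1}^m a_j\,\sigma(\langle w_j,x\rangle),\qquad \sigma(h)=h_+=\max\{h,0\}.
$$
Its test error is $\mathrm{Err}(\theta)=\mathbb P_{(x,\tilde y)}(\tilde yf_\theta(x)\le0)$. No classifier has error below $\eta$. Overfitting is *benign* if the network fits all training labels and $\mathrm{Err}(\theta)\to\eta$.

Both layers are trained by gradient flow on the logistic loss,
$$
\dot\theta(T)\in-\partial\mathcal L(\theta(T)),\qquad \mathcal L(\theta)=\sum_{i=1}^n\log\big(1+e^{-\tilde y_if_\theta(x_i)}\big),
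$$
where $\partial$ is the Clarke subdifferential. The associated margin problem is
$$
\text{minimize }\tfrac12\|\theta\|^2\quad\text{subject to}\quad\tilde y_if_\theta(x_i)\ge1\ \text{ for all }i. \tag{2}
$$
A feasible $\theta$ is a *KKT point* if there are $\lambda_i\ge0$, vanishing unless $\tilde y_if_\theta(x_i)=1$, and $\sigma'_{ij}\in\partial\sigma(\langle w_j,x_i\rangle)$, such that
$$
w_j=a_j\sum_i\lambda_i\tilde y_i\sigma'_{ij}x_i,\qquad a_j=\sum_i\lambda_i\tilde y_i\sigma(\langle w_j,x_i\rangle). \tag{3}
$$
Here $\partial\sigma(0)=[0,1]$. This definition includes all KKT points in the Clarke sense, and so all local and global minimizers of (2).

**Theorem 2.1** (Lyu and Li, 2020, Theorems 4.1 and 4.4 and Appendix A). *Along gradient flow, $d\mathcal L/dT=-\|\dot\theta\|^2$ for almost every $T$. Suppose that $\mathcal L(\theta(T_0))<\log2$ for some $T_0$. Then $\mathcal L\to0$, and the smoothed margin $-\log(e^{\mathcal L(\theta)}-1)/\|\theta\|^2$ is non-decreasing after $T_0$. Every limit point of $\theta/\|\theta\|$ is a positive multiple of a KKT point.*

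The function $\mathrm{Err}$ is scale invariant, and it is upper semicontinuous by Fatou's lemma. Hence any upper bound on the error of all KKT points also bounds $\limsup_{T\to\infty}\mathrm{Err}(\theta(T))$ for such a flow.

**Notations.** We write $\|\cdot\|$ for the Euclidean and spectral norms and $\|\cdot\|_F$ for the Frobenius norm. The sub-Gaussian norm is $\|X\|_{\psi_2}=\inf\{s>0:\mathbb Ee^{X^2/s^2}\le2\}$; for a vector it is the supremum over unit directions. We write $a_n\ll b_n$ if $a_n/b_n\to0$. Throughout, $\bar m=\min\{m,n\}$.

## 3. Main Results

Following HVZ, we first prove deterministic results on a few events, and we weight observation $i$ by $\|z_i\|^{-2}$. For a parameter $\rho>0$, put
$$
\kappa=\frac{n\rho}2,\qquad t=\kappa\|\mu\|^2,\qquad \nu_i=\frac1{\kappa\|z_i\|^2},\qquad K(\theta)=\frac{\|\theta\|^2}{2\sqrt\kappa}.
$$
We regard $\nu$ as a measure on $\{1,\dots,n\}$. *Cluster* $\pm$ is the set $\{i:y_i=\pm1\}$. It splits into the clean samples $\mathcal C_\pm$ and the flipped samples $\mathcal N_\pm$. Let $\check Z$ have rows $z_i/\|z_i\|$, where the $z_i$ are assumed non-zero. The events are
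$$
\begin{aligned}
E_1(\varepsilon)&=\{\|\check Z\check Z^\top-I_n\|\le\varepsilon\},\\
E_2(\alpha)&=\{\|\check Z\mu\|\le\alpha\|\mu\|\},\\
E_3(\beta,\rho)&=\{|\nu(\mathcal C_\pm)-(1-\eta)|\le\beta,\ |\nu(\mathcal N_\pm)-\eta|\le\beta\}.
\end{aligned}
$$
In model (EM), define
$$
\Delta=\sqrt{\frac{n\|\Sigma\|}{\operatorname{tr}\Sigma}}+n^{2/q}\max\{p^{2/q-1/2},n^{2/q}\}\frac{\|\Sigma\|_F}{\operatorname{tr}\Sigma},
$$
where the second term is omitted in the sub-Gaussian case.

**Lemma 3.1.** *In model (EM), let $n\to\infty$, $\Delta\to0$ and $\rho=\mathbb E[g^{-2}]/\operatorname{tr}\Sigma$. Then $E_1,E_2,E_3$ hold with $\varepsilon=O_P(\Delta)$, $\alpha=O_P\big(\sqrt{n\|\Sigma\|/\operatorname{tr}\Sigma}\big)$ and $\beta=o_P(1)$.*

The proof is in Section S2. In model (EM) we always use this value of $\rho$.

### 3.1 Test error bounds and benign overfitting below the threshold

**Theorem 3.2.** *There is a universal constant $c>0$ with the following property. Consider model (M) with $\Psi(\eta,t)>0$. Let $\tau=c\min\{\eta,\Psi(\eta,t)\}$ and $K\ge1$. Suppose that $E_1\cap E_2\cap E_3$ holds with*
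$$
\beta\le\tau,\qquad\varepsilon+\alpha\le\frac{\tau^2}{K^2},\qquad\alpha\le\frac{\tau\sqrt t}{K}.
$$
*Then every KKT point $\theta$ with $K(\theta)\le K$, of any width, satisfies*
$$
\min\{f_\theta(\mu),-f_\theta(-\mu)\}>\frac{\tau t}{1+t} \tag{4}
$$
*and*
$$
\mathrm{Err}(\theta)\le\eta+\frac{K^2}{\tau^2}\,\|\mathbb Ezz^\top\|\Big(n\rho+\frac4{n\rho\|\mu\|^4}\Big). \tag{5}
$$
*If $z$ is sub-Gaussian, then also*
$$
\mathrm{Err}(\theta)\le\eta+2\exp\Big\{-\frac{\tau^2}{K^2\|z\|_{\psi_2}^2}\Big(n\rho+\frac4{n\rho\|\mu\|^4}\Big)^{-1}\Big\}. \tag{6}
$$

The proof is outlined in Section 3.4 and given in Section S1.3. The next lemma shows that $K=\sqrt{6\bar m}$ covers every KKT point.

**Lemma 3.3.** *Suppose that $E_1\cap E_2\cap E_3$ holds with $\varepsilon+\alpha\le1/2$ and $\beta\le1/4$. Then every KKT point has $K(\theta)\le\sqrt{6\bar m}$. For $m\ge2$, every global minimizer of (2) has $K(\theta)\le5$.*

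Up to factors depending on $\eta$, $\tau$ and $K$, inequality (5) is the bound in Theorem 3.5 of HVZ for the linear classifier. That theorem requires $\varepsilon\sqrt{n\rho}\max_i\|z_i\|$ to be small, which amounts to $p\gtrsim n^2$. For bounded $K$ we only need $\varepsilon$ to be small.

**Corollary 3.4.** *Consider model (EM) with $\eta$ fixed and $n\to\infty$. Suppose that $\liminf\Psi(\eta,t)>0$, which always holds if $\eta<1/5$. If*
$$
\bar m\Delta\to0\qquad\text{and}\qquad n\|\mu\|^4\gg\bar m\,\|\Sigma\|\operatorname{tr}\Sigma,
$$
*then the supremum of $\mathrm{Err}(\theta)-\eta$ over all KKT points tends to zero in probability.*

For isotropic sub-Gaussian data and bounded width, the conditions are $p\gg n$ and $n\|\mu\|^4\gg p$. For Gaussian data, the second is necessary for any method that does not know the direction of $\mu$ (see Giraud and Verzelen, 2019). For arbitrary width, $p\gg n^3$ and $\|\mu\|^4\gg p$ suffice.

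By Theorem 2.1, these results apply to every gradient flow whose loss falls below $\log2$, however it was initialized. The following standard lazy training argument (compare Chizat et al., 2019) gives initializations for which this happens.

**Lemma 3.5.** *Suppose that $E_1\cap E_2$ holds with $\varepsilon+\alpha\le1/2$. Let $\theta_0$ satisfy $f_{\theta_0}(x_i)=0$ for all $i$. Suppose that for each $i$, some unit of $\theta_0$ has $a_j\ne0$ and $\langle w_j,x_i\rangle>0$. Then for all sufficiently large $R$, gradient flow started at $R\theta_0$ reaches $\mathcal L<\log2$.*

For example, draw $m/4$ independent Gaussian pairs $(a,w)$ and use the four units $(\pm a,\pm w)$ for each. The conditions on $\theta_0$ then hold almost surely, already for $m=4$.

### 3.2 Failure of benign overfitting above the threshold

**Theorem 3.6.** *Fix $\eta\in(0,1/2)$ and $t_0\in(0,\infty)$ with $\Psi(\eta,t_0)<0$. There is $m_0=m_0(\eta,t_0)$ such that the following holds for each fixed $m\ge m_0$. Consider model (M) with $z\sim N(0,I_p)$, $n\to\infty$, $p\gg n^2$ and $n\|\mu\|^2/(2p)\to t_0$. With probability tending to one:*

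*(i) problem (2) has a local minimizer with test error $1/2+o(1)$;*

*(ii) there is a non-empty open set of initial values from which gradient flow drives the loss to zero, while every limiting direction has test error $1/2+o(1)$.*

The proof is in Section S3. All assumptions of Corollary 3.4 hold here except the sign of $\Psi$. Thus $\eta_c(t)$ is the exact threshold for every $t\in(0,\infty)$, and the constant $1/5$ cannot be increased. On the same data, the linear maximum margin classifier overfits benignly by the results of HVZ.

### 3.3 Benign overfitting for orthogonal cluster means

**(O)** There is a fixed number $Q$ of equally likely clusters. Their means $\mu_1,\dots,\mu_Q$ are orthogonal, with common norm $\|\mu\|$, and their labels $y^{(k)}\in\{\pm1\}$ are arbitrary. An observation from cluster $k$ is $\mu_k+z$, with $z$ as in (EM). Its label is flipped independently with probability $\eta\in(0,1/2)$. In this model we put $\kappa=n\rho/Q$ and $t=\kappa\|\mu\|^2$.

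**Theorem 3.7.** *Consider model (O) with any fixed $\eta\in(0,1/2)$ and $n\to\infty$. If $\bar m\Delta^2\to0$ and $n\|\mu\|^4\gg\bar m\|\Sigma\|\operatorname{tr}\Sigma$, then uniformly over all KKT points and all $k$,*
$$
y^{(k)}f_\theta(\mu_k)=\big(1-2\eta+o_P(1)\big)\frac t{1+t},\qquad\mathrm{Err}(\theta)=\eta+o_P(1).
$$

The proof is in Section S2. For a strong signal, the output of every KKT point at a cluster mean therefore converges to the expected noisy label of that cluster.

### 3.4 Proof Sketch of Theorem 3.2

The test error is controlled by the outputs at the cluster means.

**Lemma 3.8.** *For every $\theta$ and every fixed $v\in\mathbb R^p$, the variable $f_\theta(v+z)-f_\theta(v)$ has second moment at most $\kappa K(\theta)^2\|\mathbb Ezz^\top\|$, and sub-Gaussian norm at most $\sqrt\kappa K(\theta)\|z\|_{\psi_2}$.*

*Proof.* Its absolute value is at most $\sum_j|a_j||\langle w_j,z\rangle|$, and $\sum_j|a_j|\|w_j\|\le\|\theta\|^2/2=\sqrt\kappa K(\theta)$. Apply the triangle inequality in $L^2$ or in $\psi_2$. ∎

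The main task is thus to prove (4). A KKT point has no closed form, and its activation pattern is unknown. We use two families of approximate equations that hold for every pattern.

As Shamir (2022) observed for linear classifiers, the direction $z_i$ lets a predictor correct its value at $x_i$ almost without affecting other points. Complementary slackness fixes the total correction that all units apply to one sample. This gives one equation per sample. Stationarity expresses the response of a unit to $\mu$ as a signed sum of its corrections. This gives one equation per unit.

Suppose that $f_\theta(\mu)$ is small. Then the large group $\mathcal C_+$ needs large corrections, and these must be balanced by corrections on the smaller flipped groups. Summing the two families of equations shows that this forces $\Psi\le O(\tau)$. The delicate point is to exclude large responses of positive and negative units that cancel at $\mu$. We do this by comparing the responses with the largest multipliers on $\mathcal C_+$ and on $\mathcal N_+$.

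## 4. Geometry behind the Noise Threshold

This section is informal and is not used in the proofs. Suppose that the $z_i$ have equal norms and are orthogonal to each other and to $\mu$. For a weight vector $v$ in the span of the data,
$$
\frac{\langle v,\mu\rangle}t=\sum_i\nu_i\,y_i\langle v,z_i\rangle. \tag{7}
$$
Raising a unit on samples of cluster $+$ increases its response to $\mu$. Raising it on samples of cluster $-$ decreases that response.

**The worst network.** Take two negative units. One is responsible only for $\mathcal N_+$ and the other only for $\mathcal C_-$. If each has minimal norm for its task, the first outputs $\gamma_N$ at $\mu$ and the second outputs $\gamma_C$ at $-\mu$.

Let the positive units do all the remaining work, with total response $A$ to $\mu$. They must rise by $1+\gamma_N-A$ on $\mathcal C_+$, fall by $A$ on $\mathcal N_+$, and rise by $1+\gamma_C+A$ on $\mathcal N_-$. By (7),
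$$
\frac At=(1-\eta)(1+\gamma_N-A)-\eta A-\eta(1+\gamma_C+A).
$$
Solving for $A$ gives
$$
f(\mu)=A-\gamma_N=\frac{\Psi(\eta,t)}{1/t+1+\eta}.
$$
For a weak signal, this compares $A\approx(1-2\eta)t$ with $\gamma_N\approx\eta t$, which explains the value $1/3$.

| $t$ | $\to0$ | $0.1$ | $1$ | $10$ | $\to\infty$ |
|---|---|---|---|---|---|
| $\eta_c(t)$ | $1/3$ | $0.323$ | $0.275$ | $0.219$ | $1/5$ |

**Why it is stable.** After balancing the two layers, the objective in (2) is a sum of norms, one for each unit. An orthogonal correction is cheap for a unit whose norm is already large. Spreading a few flipped samples over many positive units makes their total norm large. It is then locally optimal for these units to do all the remaining work.

**Orthogonal means.** In model (O), corrections on one cluster do not affect the response to another. The analogue of (7) then makes every unit essentially linear on each cluster. Summing over the units gives a closed equation for $f(\mu_k)$.

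## 5. Discussion and future directions

Below $\eta_c(t)$, stationarity for the margin problem is enough for benign overfitting. Above it, the outcome can depend on the initialization.

Several questions remain. Our conditions deteriorate polynomially in $\min\{m,n\}$, and we do not know the optimal dependence. Theorem 3.6 assumes $p\gg n^2$, and it does not say how likely a random initialization is to fall in the bad open set. Finally, the proofs are specific to two layers without bias terms.

## Supplement

### S1. General results and proofs in model (M)

We write $\int_S\phi=\sum_{i\in S}\nu_i\phi_i$, omitting $S$ when it contains all samples. Inside an integral we drop the sample index, so that $b_j$ stands for $i\mapsto b_{ij}$.

#### S1.1 Rescaling the KKT conditions

**Lemma S1.1.** *Suppose that $E_1\cap E_2$ holds with $\varepsilon+\alpha\le1/2$.*

*(i) Let $u=\sqrt\kappa\sum_i\nu_ic_ix_i$ be a unit vector. Put $r=\sqrt\kappa\langle u,\mu\rangle$, and define $e_i$ by $\sqrt\kappa\langle u,x_i\rangle=y_ir+c_i+e_i$. Then*
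$$
\int c^2\le2,\qquad\int e^2\le2(\varepsilon+\alpha)^2,\qquad\Big|\frac rt-\int yc\Big|\le\frac{\sqrt2\,\alpha}{\sqrt t}. \tag{S.1}
$$

*(ii) Let $P(v)=\langle v,\mu\rangle^2/t+\sum_i\nu_i\langle v,z_i\rangle^2$. Then $P(v)\le(1+\varepsilon+\alpha)\|v\|^2/\kappa$ for all $v$. Any prescribed values of $\langle v,\mu\rangle$ and $\langle v,z_i\rangle$ are attained by some $v$ with $P(v)\ge(1-\varepsilon-\alpha)\|v\|^2/\kappa$.*

*Proof.* Let $\Gamma$ be the Gram matrix of $\mu/\|\mu\|,z_1/\|z_1\|,\dots,z_n/\|z_n\|$, indexed by $0,\dots,n$. Then $\|\Gamma-I\|\le\varepsilon+\alpha$. The quantity $\kappa P(v)$ is the sum of the squared inner products of $v$ with these vectors, which gives (ii).

The coordinates of $u$ in this system are $\zeta_0=\sqrt t\int yc$ and $\zeta_i=\sqrt{\nu_i}\,c_i$. Since $\zeta^\top\Gamma\zeta=1$, we have $\|\zeta\|^2\le2$. Moreover, $\sqrt{\nu_i}\,e_i=((\Gamma-I)\zeta)_i$ and $r=\sqrt t\,(\Gamma\zeta)_0$. Row $0$ of $\Gamma-I$ has norm at most $\alpha$. This proves (i). ∎

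Let $\theta$ be a KKT point and $f=f_\theta$. Take the inner product of the first equation in (3) with $w_j$, and multiply the second by $a_j$. This gives $\|w_j\|=|a_j|$. Discard the units with $a_j=0$ and put
$$
s_j=\operatorname{sign}a_j,\qquad u_j=\frac{w_j}{\|w_j\|},\qquad\omega_j=\frac{a_j^2}{\sqrt\kappa},\qquad r_j=\sqrt\kappa\langle u_j,\mu\rangle,
$$
$$
\ell_i=\frac{\lambda_i}{\sqrt\kappa\,\nu_i},\qquad b_{ij}=\ell_i\sigma'_{ij},\qquad c_{ij}=s_j\tilde y_ib_{ij}.
$$
Then $u_j=\sqrt\kappa\sum_i\nu_ic_{ij}x_i$, so (S.1) holds for each unit. We have $\sum_j\omega_j=K(\theta)$, and
$$
h_{ij}:=\sqrt\kappa\langle u_j,x_i\rangle=y_ir_j+c_{ij}+e_{ij},\qquad f(x_i)=\sum_js_j\omega_j\sigma(h_{ij}),\qquad f(\pm\mu)=\sum_js_j\omega_j\sigma(\pm r_j).
$$

Call unit $j$ *friendly* to sample $i$ if $s_j=\tilde y_i$, and *hostile* otherwise. For a hostile pair, checking the cases $h_{ij}>0$, $h_{ij}=0$ and $h_{ij}<0$ gives
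$$
b_{ij}=\min\{\ell_i,(y_ir_j+e_{ij})_+\},\qquad\sigma(h_{ij})=(y_ir_j+e_{ij}-\ell_i)_+. \tag{S.2}
$$
For a friendly pair, $b_{ij}\neq\ell_i$ forces $h_{ij}\le0$. Therefore
$$
b_{ij}\ne\ell_i\quad\Longrightarrow\quad y_ir_j\le|e_{ij}|. \tag{S.3}
$$
Define the total error at sample $i$ and the *gain* of unit $j$ at sample $i$ by
$$
\bar e_i=\sum_j\omega_j|e_{ij}|,\qquad
\delta_{ij}=\begin{cases}\sigma(y_ir_j+b_{ij})-\sigma(y_ir_j)&\text{for a friendly pair},\\ \min\{\ell_i,(y_ir_j)_+\}&\text{for a hostile pair}.\end{cases}
$$
Note that $0\le\delta_{ij}\le\ell_i$.

**Lemma S1.2.** *For every sample $i$,*
$$
\Big|\tilde y_if(x_i)-\tilde y_if(y_i\mu)-\sum_j\omega_j\delta_{ij}\Big|\le\bar e_i,\qquad\Big|\sum_j\omega_j\delta_{ij}-\big(1-\tilde y_if(y_i\mu)\big)_+\Big|\le\bar e_i. \tag{S.4}
$$
*If $\ell_i>0$, then $\tilde y_if(y_i\mu)\le1+\bar e_i$.*

*Proof.* By (S.2) and the Lipschitz property of $\sigma$, the quantity $s_j\tilde y_i(\sigma(h_{ij})-\sigma(y_ir_j))$ is within $|e_{ij}|$ of $\delta_{ij}$. Summing over $j$ gives the first bound.

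If $\ell_i>0$, then $\tilde y_if(x_i)=1$, and the other claims follow because the gains are non-negative. If $\ell_i=0$, all gains vanish, and feasibility gives $1-\tilde y_if(y_i\mu)\le\bar e_i$. ∎

#### S1.2 Proof of Lemma 3.3

By (3) and complementary slackness, $\sum_ja_j^2=\sum_i\lambda_i\tilde y_if(x_i)=\sum_i\lambda_i$. Hence $K(\theta)=\int\ell$.

Since $f(x_i)\ne0$, each sample has a unit with $h_{ij}>0$, and for this unit $b_{ij}=\ell_i$. Choosing one such unit per sample uses at most $\bar m$ units. Thus $\int\ell^2\le2\bar m$ by (S.1). The total mass of $\nu$ is at most $3$, so Cauchy–Schwarz gives $K(\theta)\le\sqrt{6\bar m}$.

By Lemma S1.1(ii), there is $v$ with $\langle v,\mu\rangle=0$, $\langle v,z_i\rangle=\tilde y_i$ and $\|v\|^2\le6\kappa$. The function $\sigma(\langle v,x\rangle)-\sigma(-\langle v,x\rangle)$ is realized by a feasible $\theta$ with $\|\theta\|^2=4\|v\|$. This $\theta$ has $K(\theta)\le2\sqrt6<5$. ∎

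#### S1.3 Proof of Theorem 3.2

We have
$$
\mathrm{Err}(\theta)\le\eta+\mathbb P(yf(x)\le0),\qquad \kappa(1+1/t)^2\le n\rho+\frac4{n\rho\|\mu\|^4}.
$$
So (5) and (6) follow from (4), Lemma 3.8 and Markov's inequality.

It remains to prove (4). Put $F_+=f(\mu)$ and $F_-=-f(-\mu)$. Changing the signs of $\mu$, of all labels and of all $a_j$ exchanges $F_+$ and $F_-$. It therefore suffices to derive a contradiction from $F_+\le\tau t/(1+t)$. This assumption gives
$$
F_+\le\tau,\qquad F_+/t\le\tau. \tag{S.5}
$$
In this proof, $O(\cdot)$ hides universal constants. Recall that $\tau/\eta\le c$ is small and that $\sum_j\omega_j\le K$.

**Step 0: discarding samples with large error.** By (S.1), $\int\bar e^2\le2K^2(\varepsilon+\alpha)^2\le2\tau^4/K^2$. So the set $\{i:\bar e_i>\tau\}$ has mass at most $2\tau^2/K^2$. By Cauchy–Schwarz and (S.1), the integral of any $b_j$ over this set is at most $2\tau/K$.

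We remove this set from $\mathcal C_\pm$ and $\mathcal N_\pm$. The remaining groups have masses $1-\eta+O(\tau)$ and $\eta+O(\tau)$, and on them (S.4) holds with error at most $\tau$.

Divide the units into four classes:
$$
\begin{aligned}
\mathcal A_+&=\{s_j=1,\ r_j\ge0\},&\qquad\mathcal B_+&=\{s_j=-1,\ r_j\ge0\},\\
\mathcal A_-&=\{s_j=-1,\ r_j<0\},&\qquad\mathcal B_-&=\{s_j=1,\ r_j<0\}.
\end{aligned}
$$
Let $A_\pm$ and $B_\pm$ be the sums of $\omega_j|r_j|$ over these classes. Then $F_\pm=A_\pm-B_\pm$.

We have $\int|e_j|=O(\tau/K)$ and $\alpha/\sqrt t\le\tau/K$. Hence (S.1) and (S.2) give the following equations, each with error $O(\tau/K)$:
$$
r_j/t=\int_{\mathcal C_+}b_j-\int_{\mathcal N_+}\min\{\ell,r_j\}-\int_{\mathcal N_-}b_j\qquad(j\in\mathcal A_+), \tag{S.6}
$$
$$
r_j/t=\int_{\mathcal N_+}b_j-\int_{\mathcal C_+}\min\{\ell,r_j\}-\int_{\mathcal C_-}b_j\qquad(j\in\mathcal B_+), \tag{S.7}
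$$
$$
|r_j|/t=\int_{\mathcal C_-}b_j-\int_{\mathcal N_-}\min\{\ell,|r_j|\}-\int_{\mathcal N_+}b_j\qquad(j\in\mathcal A_-), \tag{S.8}
$$
$$
|r_j|/t=\int_{\mathcal N_-}b_j-\int_{\mathcal C_-}\min\{\ell,|r_j|\}-\int_{\mathcal C_+}b_j\qquad(j\in\mathcal B_-). \tag{S.9}
$$
The next table lists the gains $\delta_{ij}$, with $b=b_{ij}$, $\ell=\ell_i$ and $r=|r_j|$. By (S.4), the sum $\sum_j\omega_j\delta_{ij}$ is within $\tau$ of the last column.

| | $\mathcal A_+$ | $\mathcal B_+$ | $\mathcal A_-$ | $\mathcal B_-$ | total |
|---|---|---|---|---|---|
| $\mathcal C_+$ | $b$ | $\min\{\ell,r\}$ | $0$ | $(b-r)_+$ | $1-F_+$ |
| $\mathcal N_+$ | $\min\{\ell,r\}$ | $b$ | $(b-r)_+$ | $0$ | $(1+F_+)_+$ |
| $\mathcal C_-$ | $0$ | $(b-r)_+$ | $b$ | $\min\{\ell,r\}$ | $(1-F_-)_+$ |
| $\mathcal N_-$ | $(b-r)_+$ | $0$ | $\min\{\ell,r\}$ | $b$ | $(1+F_-)_+$ |

**Step 1: $F_-\le\gamma_C+O(\tau)$.** Suppose first that $F_->1+\tau$. Then $\ell=0$ on $\mathcal C_-$ by Lemma S1.2. On $\mathcal N_-$ the total gain is at least $1$, so $\ell\ge1/K$ there.

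For $j\in\mathcal A_-$, equation (S.8) now gives $\nu(\mathcal N_-)\min\{1/K,|r_j|\}=O(\tau/K)$. For small $c$ this implies $|r_j|=O(\tau/(\eta K))$. Hence $F_-\le A_-=O(\tau/\eta)<1$, which is impossible.

We may therefore assume $0\le F_-\le1+\tau$. Summing (S.8) with weights $\omega_j$ and using row $\mathcal C_-$ gives
$$
F_-/t\le A_-/t\le(1-\eta)(1-F_-)+O(\tau).
$$
The claim follows because $\gamma_C=(1-\eta)/(1/t+1-\eta)$.

**Step 2: corrections that involve the other cluster.** Define
$$
X=\sum_{\mathcal B_-}\omega_j\int_{\mathcal C_+}b_j+\sum_{\mathcal A_+}\omega_j\int_{\mathcal N_-}(b_j-r_j)_+,\qquad Y=\sum_{\mathcal A_+}\omega_j\int_{\mathcal N_-}\min\{b_j,r_j\}.
$$
For $j\in\mathcal B_-$, equation (S.9) gives $\int_{\mathcal C_+}b_j\le\int_{\mathcal N_-}b_j+O(\tau/K)$. Row $\mathcal N_-$ and Step 1 then yield
$$
X\le\eta(1+\gamma_C)+O(\tau). \tag{S.10}
$$

**Step 3: the balance on cluster $+$.** Subtract the weighted sum of (S.7) from that of (S.6), and drop the non-negative integral over $\mathcal C_-$. This gives
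$$
\frac{F_+}t\ge\int_{\mathcal C_+}\sum_{\mathcal A_+\cup\mathcal B_+}\omega_j\delta_j-\int_{\mathcal N_+}\sum_{\mathcal A_+\cup\mathcal B_+}\omega_j\delta_j-\sum_{\mathcal A_+}\omega_j\int_{\mathcal N_-}b_j-O(\tau).
$$
By the table and (S.5), the first integrand is at least $1-2\tau-\sum_{\mathcal B_-}\omega_jb_j$, and the second is at most $1+2\tau$. Since $b=(b-r)_++\min\{b,r\}$, we obtain
$$
1-2\eta-X-Y\le O(\tau). \tag{S.11}
$$

**Step 4: $Y\le\eta\gamma_N+O(\tau)$.** Let $L=\max_{\mathcal C_+}\ell$, attained at $i^\circ$. Let $\Lambda=\max_{\mathcal N_+}\ell$, attained at $i^*$. We will use that $\gamma_N=\eta/(1/t+\eta)$ and $1+1/t\le(1/t+\eta)/\eta$.

*Case 1: some $k\in\mathcal B_+$ has $r_k\ge L$.* Equation (S.7) for this unit gives
$$
\int_{\mathcal C_+}\ell\le\int_{\mathcal N_+}\ell+O(\tau/K).
$$
By (S.6), every $j\in\mathcal A_+$ with $r_j\ge\Lambda$ then satisfies $\int_{\mathcal N_-}b_j=O(\tau/K)$. Let $A_<$ be the sum of $\omega_jr_j$ over those $j\in\mathcal A_+$ with $r_j<\Lambda$. It follows that
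$$
Y\le\nu(\mathcal N_-)A_<+O(\tau).
$$

Let $\mathcal B^*=\{j\in\mathcal B_+:b_{i^*j}=\Lambda\}$, and put $\omega^*=\sum_{\mathcal B^*}\omega_j$ and $B^*=\sum_{\mathcal B^*}\omega_jr_j$. By (S.3) at $i^*$ and by (S.5),
$$
B^*\ge B_+-\tau\ge A_+-2\tau\ge A_<-2\tau.
$$
Row $\mathcal N_+$ at $i^*$ gives $A_<+\omega^*\Lambda\le1+2\tau$. Summing (S.7) over $\mathcal B^*$ gives
$$
B^*/t\le\nu(\mathcal N_+)\,\omega^*\Lambda+O(\tau)\le\eta(1-A_<)+O(\tau).
$$
Hence $A_<(1/t+\eta)\le\eta+O(\tau)(1+1/t)$. So $A_<\le\gamma_N+O(\tau/\eta)$, which proves the claim in this case.

*Case 2: every $k\in\mathcal B_+$ has $r_k<L$.* We have $Y\le\nu(\mathcal N_-)A_+$ and $A_+\le B_++\tau$. It therefore suffices to show that $B_+\le\gamma_N+O(\tau/\eta)$. We may assume that $\mathcal B_+$ is non-empty, so that $L>0$.

Let $\mathcal A^\circ=\{j\in\mathcal A_+:b_{i^\circ j}=L\}$ and $\omega^\circ=\sum_{\mathcal A^\circ}\omega_j$. Put $D=1-F_++\tau\ge1$. Row $\mathcal C_+$ at $i^\circ$ gives $\omega^\circ L+B_+\le D$. For $i\in\mathcal C_+$, let
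$$
U_i=\sum_{\mathcal B_+}\omega_j\min\{\ell_i,r_j\},\qquad V_i=\sum_{\mathcal A^\circ}\omega_jb_{ij}.
$$
Since $\ell_i\le L$ and $r_j\le L$ for $j\in\mathcal B_+$, we have $U_i\ge B_+\ell_i/L$. Also $V_i\le\omega^\circ\ell_i$. Therefore
$$
B_+(U_i+V_i)\le(B_++\omega^\circ L)\,U_i\le D\,U_i. \tag{S.12}
$$

By (S.3) at $i^\circ$, the sum of $\omega_jr_j$ over $\mathcal A_+\setminus\mathcal A^\circ$ is at most $\tau$. Summing (S.6) over these units gives
$$
\sum_{\mathcal A_+\setminus\mathcal A^\circ}\omega_j\int_{\mathcal C_+}b_j\le\sum_{\mathcal A_+}\omega_j\int_{\mathcal N_-}(b_j-r_j)_++O(\tau)(1+1/t).
$$
Integrating row $\mathcal C_+$ and using this bound, we get
$$
\int_{\mathcal C_+}(U+V)\ge\nu(\mathcal C_+)D-X-O(\tau)(1+1/t).
$$
By (S.10) and $\Psi>0$, we have $1-\eta-X\ge\eta-O(\tau)$. Since $D\ge1$, inequality (S.12) now gives
$$
\int_{\mathcal C_+}U\ge B_+\big(\eta-O(\tau)(1+1/t)\big).
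$$
On the other hand, summing (S.7) and using row $\mathcal N_+$ gives $B_+/t+\int_{\mathcal C_+}U\le\eta+O(\tau)$. Together these yield
$$
B_+(1/t+\eta)\big(1-O(\tau/\eta)\big)\le\eta+O(\tau).
$$
Hence $B_+\le\gamma_N+O(\tau/\eta)$, as required.

**Conclusion.** Inserting (S.10) and Step 4 into (S.11) gives $\Psi(\eta,t)\le O(\tau)$. For small enough $c$, this contradicts $\tau\le c\,\Psi(\eta,t)$. ∎

#### S1.4 Proof of Lemma 3.5

The matrix $\Gamma$ is invertible, so the $x_i$ are linearly independent. Let $\lambda_*>0$ be the smallest eigenvalue of their Gram matrix. There is $d>0$, independent of $R$, with the following property: throughout the ball $\|\theta-R\theta_0\|\le dR$, each sample has a unit with $|a_j|\ge dR$ and $\langle w_j,x_i\rangle>0$.

Along the flow, $\dot w_j=a_j\sum_i\pi_i\tilde y_i\sigma'_{ij}x_i$, where $\pi_i=(1+e^{\tilde y_if(x_i)})^{-1}$. Inside the ball we therefore have $\|\dot\theta\|^2\ge\lambda_*d^2R^2\sum_i\pi_i^2$. If $\mathcal L\ge\log2$, then some $\pi_i$ is at least $1-2^{-1/n}$. In that case $\|\dot\theta\|\ge c_0R$, with $c_0>0$ independent of $R$.

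The initial loss is $n\log2$, and $d\mathcal L/dT=-\|\dot\theta\|^2$. So the flow can stay in the ball with $\mathcal L\ge\log2$ only for a finite time. During this time it travels a distance of at most $n\log2/(c_0R)$. For large $R$ this is less than $dR$, so the loss falls below $\log2$ before the flow leaves the ball. ∎

### S2. Proofs for models (EM) and (O)

**Proof of Lemma 3.1.** Let $V$ have rows $W\xi_i$. Lemma S3.4 in the supplement of HVZ gives
$$
\|VV^\top-\operatorname{tr}(\Sigma)I_n\|=O_P\big(n^{2/q}\max\{p^{2/q-1/2},n^{2/q}\}\|\Sigma\|_F\big).
$$
In the sub-Gaussian case, their Lemma S4.1 gives the bound $O_P(\sqrt n\|\Sigma\|_F+n\|\Sigma\|)$. Since $\|\Sigma\|_F^2\le\|\Sigma\|\operatorname{tr}\Sigma$, the bound is $O_P(\Delta\operatorname{tr}\Sigma)$ in both cases.

In particular, all squared row norms of $V$ equal $(1+O_P(\Delta))\operatorname{tr}\Sigma$, uniformly. The matrix $\check Z$ is $V$ with normalized rows, so $\varepsilon=O_P(\Delta)$. The bound on $\alpha$ follows from $\mathbb E\|V\mu\|^2\le n\|\Sigma\|\|\mu\|^2$. Finally, uniformly in $i$,
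$$
\nu_i=(1+O_P(\Delta))\frac{2g_i^{-2}}{n\,\mathbb Eg^{-2}},
$$
and the law of large numbers gives $\beta=o_P(1)$. ∎

**Proof of Corollary 3.4.** Take $K^2=6\bar m$, which covers all KKT points by Lemma 3.3. The tolerance $\tau$ is bounded away from zero, and $K^2(\varepsilon+\alpha)=O_P(\bar m\Delta)=o_P(1)$.

The assumptions give $\|\mu\|^4\gg\bar m\|\Sigma\|\operatorname{tr}\Sigma/n\gg\bar m^2\|\Sigma\|^2$. Hence $K^2\alpha^2/t=O_P(\bar m\|\Sigma\|/\|\mu\|^2)=o_P(1)$. So Theorem 3.2 applies with probability tending to one. The excess error in (5) is
$$
O\Big(\bar m\Delta^2+\frac{\bar m\|\Sigma\|\operatorname{tr}\Sigma}{n\|\mu\|^4}\Big)=o(1).\qquad∎
$$

**Proof of Theorem 3.7.** Constants may depend on $Q$. Let $I_k$ be the set of samples from cluster $k$. The proof of Lemma 3.1 gives the same bounds on $\varepsilon$, $\alpha$ and $\beta$, where $E_2$ is now required for each $\mu_k$ and $E_3$ for each cluster.

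Repeat the proof of Lemma S1.1 with all $Q$ vectors $\mu_k/\|\mu\|$ included in $\Gamma$. Put $r_{jk}=\sqrt\kappa\langle u_j,\mu_k\rangle$ and $\epsilon'=\varepsilon+\alpha+\alpha/\sqrt t$. For $i\in I_k$ we obtain
$$
h_{ij}=r_{jk}+c_{ij}+e_{ij},\qquad\int|e_j|=O(\epsilon'),\qquad \frac{r_{jk}}t=\int_{I_k}c_j+O(\epsilon').
$$
Formulas (S.2) and (S.4) hold with $r_{jk}$ and $\mu_k$ in place of $y_ir_j$ and $y_i\mu$. Section S1.2 gives $K(\theta)=O(\sqrt{\bar m})$. As in the previous proof, the assumptions imply $\sqrt{\bar m}\,\epsilon'=o_P(1)$.

We claim that every unit satisfies
$$
\frac{\sigma(r_{jk})}t=\int_{I_k}\big(\sigma(h_j)-\sigma(r_{jk})\big)+O(\epsilon'). \tag{S.13}
$$
Suppose that $r_{jk}\ge0$. If $h_{ij}\ge0$, then $\sigma(h_{ij})-r_{jk}=c_{ij}+e_{ij}$. If $h_{ij}<0$, then $c_{ij}=0$ and $r_{jk}\le|e_{ij}|$. In both cases $\sigma(h_{ij})-r_{jk}$ is within $|e_{ij}|$ of $c_{ij}$, which gives (S.13).

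Suppose that $r_{jk}<0$. By (S.2), $c_{ij}\ge-|e_{ij}|$ on $I_k$. Since $\int_{I_k}c_j\le O(\epsilon')$, it follows that $\int_{I_k}|c_j|=O(\epsilon')$. As $\sigma(h_{ij})\le|c_{ij}|+|e_{ij}|$, equation (S.13) holds again.

Sum (S.13) with weights $s_j\omega_j$ and apply (S.4). Let $\nu_C$ and $\nu_N$ be the clean and flipped masses of $I_k$. Then $F=y^{(k)}f(\mu_k)$ satisfies
$$
F/t-\nu_C(1-F)_++\nu_N(1+F)_+=O(\sqrt{\bar m}\,\epsilon').
$$
The left side increases in $F$ with slope at least $1/t+\eta-\beta$. At $F=(1-2\eta)t/(1+t)$ it equals $O(\beta)$. This proves the first claim. The second follows from Lemma 3.8 and Markov's inequality, as in Corollary 3.4. ∎

### S3. Proof of Theorem 3.6

Let $J=m-2$ and $\rho=1/p$, so that $t\to t_0$. By Lemma 3.1 and its proof, we may assume that $\varepsilon+\alpha=o(n^{-1/2})$, $\beta=o(1)$, and $\nu_i=(2+o(1))/n$ uniformly.

Here $o(1)$ refers to $n\to\infty$ with $J$ fixed, and constants in $O(\cdot)$ depend only on $\eta$ and $t_0$. We take $J$ large first and then $n$ large, so that the $o(1)$ terms are absorbed by any power of $1/J$.

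**Step 1: a convex problem.** Split $\mathcal N_-$ into sets $D_0,\dots,D_J$ with $\nu(D_j)=J^{-3/2}+o(1)$ for $j\ge1$. Use positive units $1,\dots,J$ and two negative units, named $N$ and $C$. Assign to them the samples
$$
S_j=\mathcal C_+\cup D_0\cup D_j,\qquad S_N=\mathcal N_+,\qquad S_C=\mathcal C_-.
$$
Minimize $\sum_j\omega_j$ over vectors $v_j$, where $\omega_j=\|v_j\|/\sqrt\kappa$, subject to
$$
\sum_{j:\,i\in S_j}\langle v_j,x_i\rangle-\sum_{j\text{ hostile to }i}\sigma(\langle v_j,x_i\rangle)\ge1\qquad\text{for all }i. \tag{S.14}
$$
This problem is convex. Convexifying a ReLU network by fixing activation patterns is a known device (Pilanci and Ergen, 2020); here only the friendly part of the pattern is fixed. All estimates below hold for every minimizer.

**Step 2: the negative units.** Suppose that $\langle v,x_i\rangle\ge1$ on a subset of cluster $y$ of mass $\pi$, and let $M=\langle v,y\mu\rangle$. Lemma S1.1(ii) and strong convexity in $M$ give
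$$
(1+o(1))\frac{\|v\|^2}\kappa\ge\frac{M^2}t+\pi(1-M)_+^2\ge\frac\pi{1+\pi t}+\frac1t\Big(M-\frac{\pi t}{1+\pi t}\Big)^2. \tag{S.15}
$$
By (S.14), this applies to $v_j$ on $D_j$, to $v_N$ on $\mathcal N_+$, and to $v_C$ on $\mathcal C_-$. Up to $o(1)$ terms, it yields
$$
\omega_j\ge J^{-3/4}-O(J^{-9/4}),\qquad\omega_N^2\ge\frac\eta{1+\eta t},\qquad\omega_C^2\ge\frac{1-\eta}{1+(1-\eta)t}. \tag{S.16}
$$
Next, use Lemma S1.1(ii) to choose vectors with the following inner products.

| | with $\mu$ | with $z_i$ (zero where not specified) |
|---|---|---|
| $v_j$ | $0$ | $2/J$ on $\mathcal C_+\cup D_0$, and $1$ on $D_j$ |
| $v_N$ | $\gamma_N$ | $1-\gamma_N$ on $\mathcal N_+$ |
| $v_C$ | $-\gamma_C$ | $1-\gamma_C$ on $\mathcal C_-$, and $-\gamma_C$ on $D_1\cup\dots\cup D_J$ |

These vectors satisfy (S.14). Their objective value exceeds the lower bound from (S.16) by $O(J^{-1/4})$. So the minimizers form a non-empty compact set. By (S.15), each minimizer has $\omega_N,\omega_C=O(1)$ and
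$$
\Omega:=\sum_{j=1}^J\omega_j=J^{1/4}+O(J^{-1/4}),\qquad\langle v_N,\mu\rangle=\gamma_N+O(J^{-1/8}),\qquad\langle v_C,\mu\rangle=-\gamma_C+O(J^{-1/8}). \tag{S.17}
$$

**Step 3: multipliers.** Slater's condition holds, and no $v_j$ vanishes. So there are multipliers $\lambda_i\ge0$, obeying complementary slackness, such that
$$
u_j:=\frac{v_j}{\|v_j\|}=s_j\sum_i\lambda_i\tilde y_i\sigma'_{ij}x_i.
$$
Here $\sigma'_{ij}=\mathbf 1\{i\in S_j\}$ for friendly pairs, and $\sigma'_{ij}\in\partial\sigma(\langle v_j,x_i\rangle)$ for hostile pairs.

Define $\ell_i,b_{ij},r_j,h_{ij},e_{ij}$ as in Section S1.1. Then (S.1) and (S.2) hold. Since $\nu_ie_{ij}^2\le2(\varepsilon+\alpha)^2$, we have $\max_{i,j}|e_{ij}|=o(1)$.

On $\mathcal N_+$, constraint (S.14) gives $\omega_N\ell_i\ge1-\langle v_N,\mu\rangle-o(1)$. On $\mathcal C_-$ it gives $\omega_C\ell_i\ge1+\langle v_C,\mu\rangle-o(1)$. By (S.17), there is $c_1=c_1(\eta,t_0)>0$ such that
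$$
\ell_i\ge c_1\qquad\text{on }\mathcal N_+\cup\mathcal C_-. \tag{S.18}
$$

Let $A=\sum_{j=1}^J\omega_jr_j$, and let $H_i=\sigma(\langle v_N,x_i\rangle)+\sigma(\langle v_C,x_i\rangle)$. By (S.2) and (S.17),
$$
H_i=\begin{cases}(\langle v_N,\mu\rangle-\omega_N\ell_i)_++o(1)&\text{on }\mathcal C_+,\\ (-\langle v_C,\mu\rangle-\omega_C\ell_i)_++o(1)&\text{on }D_0.\end{cases} \tag{S.19}
$$
In particular, $0\le H_i\le1$ on these two sets. There, the left side of (S.14) equals $y_iA+\Omega\ell_i-H_i+o(1)$. Complementary slackness gives
$$
\Omega\ell_i=(1+H_i-y_iA)_++o(1)\qquad\text{on }\mathcal C_+\cup D_0. \tag{S.20}
$$

**Step 4: the positive units.** Define
$$
\chi(r)=\frac rt+\int_{\mathcal N_+}\min\{\ell,\sigma(r)\}-\int_{\mathcal C_-}\min\{\ell,\sigma(-r)\}.
$$
This function vanishes at $0$ and has slopes between $1/t$ and $1/t+2$. By (S.1) and (S.2), for $1\le j\le J$,
$$
\chi(r_j)=\int_{\mathcal C_+}\ell-\int_{D_0}\ell-\int_{D_j}b_j+o(1).
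$$
The last integral is at most $\sqrt{2\nu(D_j)}=O(J^{-3/4})$. Hence $r_1,\dots,r_J$ differ from each other by $O(J^{-3/4})$, and
$$
\Omega r_j=A+O(J^{-1/2}),\qquad\Omega\,\chi(A/\Omega)=\int_{\mathcal C_+}\Omega\ell-\int_{D_0}\Omega\ell+O(J^{-1/2}). \tag{S.21}
$$

Suppose that $A>2$. Then the left side of the second equation is at least $2/t$, while its right side is at most $O(J^{-1/2})$ by (S.20). This is impossible for large $J$. The case $A<-2$ is excluded in the same way.

So $|A|\le2$, and (S.20) gives $\ell_i=O(J^{-1/4})$ on $\mathcal C_+\cup D_0$. By (S.17) and (S.19), $H_i$ equals $\gamma_N+O(J^{-1/8})$ on $\mathcal C_+$ and $\gamma_C+O(J^{-1/8})$ on $D_0$. Also $|A|/\Omega<c_1$. Using (S.18) and (S.20), equation (S.21) becomes
$$
\frac At+\eta\,\sigma(A)-(1-\eta)\sigma(-A)-(1-\eta)(1+\gamma_N-A)_++\eta(1+\gamma_C+A)_+=O(J^{-1/8}).
$$
The left side increases in $A$ with slope at least $1/t$. It vanishes at
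$$
A^*=\frac{(1-\eta)(1+\gamma_N)-\eta(1+\gamma_C)}{1/t+1+\eta}=\gamma_N+\frac{\Psi(\eta,t)}{1/t+1+\eta}.
$$
Here $0<A^*<\gamma_N$, because $(1-\eta)\gamma_N\ge\eta\gamma_C$ and $\Psi<0$. We conclude that $A=A^*+O(J^{-1/8})$.

**Step 5: the assigned pattern is the true pattern.** For large $J$, (S.17) and (S.21) show that $r_1,\dots,r_J$, $r_N$ and $-r_C$ are positive and bounded away from zero as $n\to\infty$. We check the sign of $h_{ij}$ for every friendly pair.

- If $i\notin S_j$, then $b_{ij}=0$ and $h_{ij}=-|r_j|+o(1)<0$.
- If $i\in S_j$ and $i\in\mathcal C_+\cup\mathcal N_+\cup\mathcal C_-$, then $h_{ij}\ge|r_j|-o(1)>0$.
- If $i\in D_j$ with $j\ge1$, then $h_{ij}>0$ by (S.14).
- If $i\in D_0$, then $\Omega h_{ij}=\Omega\ell_i-A+O(J^{-1/2})\ge1-O(J^{-1/2})>0$, by (S.20) and (S.21).

Thus, in a neighborhood of the set of minimizers, the left side of (S.14) equals $\tilde y_i\sum_js_j\sigma(\langle v_j,x_i\rangle)$.

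**Step 6: proof of (i).** To each minimizer associate the network with $a_j=s_j\|v_j\|^{1/2}$ and $w_j=v_j/\|v_j\|^{1/2}$. These networks form a compact set $\Theta^*$, and they all have the same norm.

For $\theta$ near $\Theta^*$, put $v_j=|a_j|w_j$. By Step 5, $\tilde y_if_\theta(x_i)$ equals the left side of (S.14). Moreover, $\|\theta\|^2/2\ge\sum_j\|v_j\|$, with equality only if $|a_j|=\|w_j\|$ for all $j$. Hence every element of $\Theta^*$ is a local minimizer of (2).

For these networks,
$$
f(\mu)=A-\langle v_N,\mu\rangle=\frac{\Psi(\eta,t)}{1/t+1+\eta}+O(J^{-1/8}),\qquad f(-\mu)=-\gamma_C+O(J^{-1/8}).
$$
For large $J$, both values are below $-c_2$ for some $c_2=c_2(\eta,t_0)>0$. By Lemma 3.8, any network with these two bounds and the same norm has $\mathbb P(f(x)\ge0)=O(J^{1/2}n/p)=o(1)$. Its test error is therefore $\mathbb P(\tilde y=1)+o(1)=1/2+o(1)$.

**Step 7: proof of (ii).** Let $\mathcal S$ be the set of directions of $\Theta^*$. On $\mathcal S$, the normalized margin $\min_i\tilde y_if_\theta(x_i)/\|\theta\|^2$ has a constant value $\gamma^*>0$.

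By Step 6 and homogeneity, there is a small closed neighborhood $\mathcal U$ of $\mathcal S$ in the unit sphere with two properties. First, all its elements have test error $1/2+o(1)$. Second, the normalized margin is strictly below $\gamma^*$ on $\mathcal U\setminus\mathcal S$. By compactness, the normalized margin is at most some $\gamma'<\gamma^*$ on the boundary of $\mathcal U$.

Consider the parameters whose direction is interior to $\mathcal U$, whose loss is below $\log2$, and whose smoothed margin exceeds $\gamma'$. They form an open set. It contains $R\theta^*$ for $\theta^*\in\Theta^*$ and large $R$, because the smoothed margin of $R\theta^*$ tends to $\gamma^*$.

Start gradient flow in this set. By Theorem 2.1, the loss tends to zero and the smoothed margin stays above $\gamma'$. The smoothed margin never exceeds the normalized margin, so the direction of $\theta(T)$ never reaches the boundary of $\mathcal U$. Every limiting direction therefore lies in $\mathcal U$. ∎
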